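\documentclass[a4paper,orivec]{llncs}

\usepackage{amsmath,amssymb}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\sd{\mathbin{\triangle}}

\begin{document}

\mainmatter

\title{A Parity Proof that Every LWF and AMP Chain Graph Originates from Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Parity Proof for LWF and AMP Chain Graphs}
\institute{}
\maketitle

\begin{abstract}
Pe\~na showed that any LWF or AMP chain graph is inclusion optimal wrt the independencies shared by two causal models, one of them under selection. His proof treats the two interpretations separately and invokes a Markov equivalence theorem for each. This paper gives one proof for both, directly from the definition of separation. Its main step is an induction that counts open routes modulo two. The proof also shows that the chain graph is optimal among the LWF and AMP chain graphs taken together.
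\end{abstract}

\section{Introduction}

A chain graph (CG) describes conditional independencies by means of directed and undirected edges. Which independencies it describes depends on whether it is read under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation \cite{Fry,LW} or the Andersson-Madigan-Perlman (AMP) interpretation \cite{AMP,LPM}. Under either reading, some CGs cannot be obtained from a single directed acyclic graph (DAG) by marginalizing and conditioning \cite[Theorem 4.18 and Section 9.4]{RS}. Pe\~na \cite[Theorem 1]{Pena} nevertheless gave all of them a causal justification: From any CG $G$ he built two DAGs, one under conditioning, such that $G$ is inclusion optimal wrt the independencies common to both.

The proof in \cite{Pena}, which is the only one we know of, compares $G$ with a competing CG $H$ in three steps. First, $G$ and $H$ have the same adjacencies. Second, they have the same complexes (LWF) or triplexes (AMP). Third, they therefore represent the same independencies. The text is brief because the separations needed in the second step are not constructed, and the third step is delegated to other works. For LWF CGs, that step is the characterization of Markov equivalence in \cite[Theorem 5.6]{Fry}. For AMP CGs, it is a different characterization \cite[Theorem 5]{AMP} together with the completeness theorem \cite[Theorem 6.1]{LPM}. The authors of \cite{MS} have recently extended the LWF characterization to a large class of mixed graphs by means of minimal inducing walks. Their separation criterion does not include the AMP one.

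In this work, we dispense with the second and third steps. We prove instead that $G$ has all the independencies of $H$ as soon as each pair of non-adjacent nodes of $H$ has one separator that is valid in both graphs. The reason is that conditioning on one more position of a route has an effect that is determined by two shorter routes. Hence, once $G$ and $H$ have been matched on shorter routes, the remaining discrepancy does not depend on the conditioning set, and a single common separator shows that it is zero. The argument uses no complexes, triplexes, moral or augmented graphs, or probability distributions, and it relies on no cited result.

Several ingredients have antecedents. The separation criteria in terms of routes come from \cite{Stu} and \cite[Remark 3.1]{LPM}. Lemma~\ref{lem:sep} is well known and is used without proof in \cite{Pena}. Lemma~\ref{lem:switch} is a combinatorial analogue of the classical recursion for partial covariances, and it refines the cutting and gluing of routes behind weak transitivity \cite{Pearl}. Sums over routes go back to path analysis \cite{Wright}, and the author of \cite{Zhao} develops an algebra of them for directed mixed graphs. The closest results to Lemma~\ref{lem:transfer} that we know of derive a global Markov property from a pairwise one \cite{LS,MAMP}. They hold for any compositional graphoid but prescribe the separators, whereas our lemma compares two graphs and accepts any separators. We have not seen this lemma or its parity proof elsewhere.

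Section~\ref{sec:pre} fixes the terminology, Section~\ref{sec:just} contains the whole proof, and Section~\ref{sec:disc} comments on it.

\section{Preliminaries}\label{sec:pre}

A chain is an ordered partition $b_1, \ldots, b_r$ of a finite set $V$ into blocks. A CG over $V$ is a simple graph with directed and undirected edges and without semidirected cycles. Equivalently, it is consistent with some chain, meaning that each undirected edge lies within a block and each directed edge points to a later block. A route is a sequence of nodes, with repetitions allowed, in which consecutive nodes are adjacent. To tell repeated nodes apart, we label the positions of a route with increasing integers. Subroutes keep these labels.

We state the two interpretations together by dividing the positions of a route into \emph{pieces}, some of which are \emph{colliders}.
\begin{itemize}
\item LWF: The pieces are the sections, i.e.\ the maximal undirected subroutes, which may be single positions. A section is a collider if it appears in the route as $\ra B_1 - \cdots - B_m \la$.
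\item AMP: The pieces are the single positions. A position is a collider if it appears in the route as $\ra B \la$, as $\ra B\,-$, or as $-\,B \la$.
\end{itemize}
In both cases, a piece that contains an end of the route, or the tail of a directed edge of the route, is not a collider. Given $Z \subseteq V$, a route is $Z$-open if its colliders are exactly those of its pieces that contain a node of $Z$. The two interpretations agree on routes without undirected edges and, thus, on DAGs.

Each CG $G$ below comes with one of the two interpretations. For disjoint $X, Y, Z \subseteq V$, we say that $Z$ separates $X$ and $Y$, written $X \ci_G Y | Z$, if $G$ has no $Z$-open route from $X$ to $Y$. These statements form the independence model $I(G)$. For a DAG $D$ over a disjoint union $V \cup S$, the model $[I(D)]_\emptyset^S$ consists of the statements $X \ci Y | Z$ over $V$ such that $X \ci_D Y | Z \cup S$. Finally, $G$ is inclusion optimal wrt a model $M$ if $I(G) \subseteq M$ and every CG $H$ over $V$ with $I(G) \subseteq I(H) \subseteq M$ satisfies $I(H) = I(G)$.

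\section{Justification of LWF and AMP CGs}\label{sec:just}

Given a CG $G$, the two DAGs of \cite{Pena} are as follows. The DAG $G_D$ is $G$ with its undirected edges deleted. The DAG $G_S$ is over $V \cup S$, where $S$ has one new selection node $S_{AB}$ for each edge $A - B$ of $G$, and its edges are $A \ra S_{AB} \la B$. Our goal is to show that $G$ is inclusion optimal wrt $I(G_D) \cap [I(G_S)]_\emptyset^S$. We start with a standard fact, which we prove for completeness.

\begin{lemma}\label{lem:sep}
Any two distinct non-adjacent nodes $X$ and $Y$ of a LWF or AMP CG are separated by some set.
\end{lemma}

\begin{proof}
Take a consistent chain, and assume that $X \in b_i$ and $Y \in b_j$ with $i \leq j$. Let $Z = (b_1 \cup \cdots \cup b_j) \setminus \{X, Y\}$, but leave out $b_j$ if the CG is AMP and $i<j$. Suppose that $\rho$ is a $Z$-open route from $X$ to $Y$. It visits no block after $b_j$, because the latest block visited would contain a collider disjoint from $Z$. So the tail of any directed edge of $\rho$ lies in a block before $b_j$. That tail is outside $Z$ and, thus, it is $X$.

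If $\rho$ is undirected, then $i=j$ and $\rho$ has no collider. However, it visits a node other than $X$ and $Y$, and this node is in $Z$, a contradiction. Otherwise, $i<j$ and $\rho$ ends with $X \ra B - \cdots - Y$, where $B \neq Y$ by non-adjacency. Under LWF, $B$ is in $Z$ but its piece is not a collider. Under AMP, $B$ is a collider but is not in $Z$. Both are contradictions. \qed
\end{proof}

Next, we condition on positions instead of nodes. Given a route $\rho$ and a set $T$ of integers, call a position of $\rho$ \emph{marked} if it belongs to $T$ and is not an end of $\rho$. Call a piece \emph{good} if it is a collider with some marked position, or a non-collider with none. Let $[\rho]_T = 1$ if all the pieces are good, and $[\rho]_T = 0$ otherwise. Thus, when the end nodes of $\rho$ are outside $Z$ and the marked positions are those holding a node of $Z$, we have $[\rho]_T = 1$ iff $\rho$ is $Z$-open. We write $T \sd k$ for $T$ with the membership of $k$ switched. All the arithmetic on these values is modulo two.

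\begin{lemma}\label{lem:switch}
Let $k$ be an interior position of a route $\rho$. Let $\rho'$ be the part of $\rho$ up to $k$, and $\rho''$ the part from $k$ on. Under either interpretation,
\[
[\rho]_T + [\rho]_{T \sd k} = [\rho']_T \, [\rho'']_T .
\]
\end{lemma}

\begin{proof}
Let $P$ be the piece containing $k$. Switching $k$ changes $[\rho]_T$ iff (i) all the pieces other than $P$ are good, and (ii) no position of $P$ other than $k$ is marked. Cutting $\rho$ at $k$ leaves the other pieces, their marks and their collider status unchanged. It replaces $P$ with two non-colliders in which $k$, now an end, is unmarked. So (i) and (ii) also say precisely that $[\rho']_T = [\rho'']_T = 1$. \qed
\end{proof}

The following lemma is the main step. The interpretations of the two CGs in it need not be the same.

\begin{lemma}\label{lem:transfer}
Let $G$ and $H$ be CGs over $V$. Assume that, for any two distinct nodes that are non-adjacent in $H$, some set separates them in both $G$ and $H$. Then, $I(H) \subseteq I(G)$.
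\end{lemma}

\begin{proof}
We let the routes in $H$ use an undirected loop $A - A$ at any node. Lemma~\ref{lem:switch} still applies, as it only concerns positions and edge types. The separations in $H$ do not change either, because contracting $A - A$ to $A$ keeps a route $Z$-open. Under LWF, each section keeps its nodes and its status. Under AMP, the two edges flanking the loop both point into $A$ if $A \in Z$, and no flanking edge does if $A \notin Z$.

Fix a route $V_0, \ldots, V_n$ in $G$. For $W \subseteq V$, let $T_W = \{k : V_k \in W\}$. For $i<j$ and $T \subseteq \{0, \ldots, n\}$, let
\[
g_{ij}(T) = [V_i, V_{i+1}, \ldots, V_j]_T, \quad \text{evaluated in } G.
\]
Let $E$ be any set of pairs $(i,j)$ such that $i<j$ and $V_i$ and $V_j$ are equal or adjacent in $H$. Define
\[
h_{ij}(T) = \sum [V_{k_0}, V_{k_1}, \ldots, V_{k_m}]_T, \quad \text{evaluated in } H.
\]
The sum is over the sequences $i = k_0 < \cdots < k_m = j$ whose consecutive pairs all belong to $E$, and the positions of each route in the sum are labeled $k_0, \ldots, k_m$. For $i<k<j$, Lemma~\ref{lem:switch} gives
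\begin{equation}\label{eq:rec}
\begin{aligned}
g_{ij}(T) + g_{ij}(T \sd k) &= g_{ik}(T) \, g_{kj}(T),\\
h_{ij}(T) + h_{ij}(T \sd k) &= h_{ik}(T) \, h_{kj}(T).
\end{aligned}
\end{equation}
To see the second line, note that the sequences that skip $k$ cancel, and the others are exactly the concatenations of a sequence from $i$ to $k$ with one from $k$ to $j$.

We now choose $E$ so that $h_{ij} = g_{ij}$ for all $i<j$. Start with $E = \emptyset$, and treat the pairs $(i,j)$ in order of increasing $j-i$. When we reach $(i,j)$, the two right-hand sides in \eqref{eq:rec} already agree. So $g_{ij} + h_{ij}$ is unchanged by switching any $k$ with $i<k<j$. It does not depend on the other positions and, thus, it is a constant function of $T$. If the constant is 0, then there is nothing to do. If it is 1, then $V_i$ and $V_j$ are equal or adjacent in $H$, because otherwise a common separator $W$ would give $g_{ij}(T_W) = h_{ij}(T_W) = 0$. So we may add $(i,j)$ to $E$. This adds to $h_{ij}$ a single term $[V_i, V_j]_T$, which is 1 for every $T$, and it affects no pair treated before. Now, $h_{ij} = g_{ij}$.

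Finally, suppose that the fixed route is $Z$-open and has distinct end nodes outside $Z$. Then, $h_{0n}(T_Z) = g_{0n}(T_Z) = 1$, so some term of $h_{0n}(T_Z)$ is 1. That is, $H$ has a $Z$-open route between the same end nodes. Therefore, any separation that fails in $G$ also fails in $H$. \qed
\end{proof}

\begin{theorem}[Pe\~na \cite{Pena}]\label{the:main}
Every LWF or AMP CG $G$ is inclusion optimal wrt $M = I(G_D) \cap [I(G_S)]_\emptyset^S$.
\end{theorem}

\begin{proof}
A $Z$-open route in $G_D$ is also a $Z$-open route in $G$. A $(Z \cup S)$-open route in $G_S$ between two nodes of $V$ avoids $Z$, because no edge of $G_S$ points into $V$. Deleting its selection nodes and merging consecutive repetitions gives an undirected route in $G$ that avoids $Z$, and such a route is $Z$-open. Hence,
\begin{itemize}
\item[(a)] $I(G) \subseteq M$.
\end{itemize}
For any $Z \subseteq V \setminus \{A, B\}$, an edge $A \ra B$ of $G$ is a $Z$-open route in $G_D$, and an edge $A - B$ of $G$ gives the $(Z \cup S)$-open route $A \ra S_{AB} \la B$ in $G_S$. Hence,
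\begin{itemize}
\item[(b)] no statement in $M$ separates two nodes that are adjacent in $G$.
\end{itemize}

Let $H$ be a CG with $I(G) \subseteq I(H) \subseteq M$, and take two distinct nodes that are non-adjacent in $H$. By Lemma~\ref{lem:sep}, they are separated in $H$ and, thus, in $M$. By (b), they are non-adjacent in $G$. By Lemma~\ref{lem:sep} again, some set separates them in $G$. The same set separates them in $H$, since $I(G) \subseteq I(H)$. Lemma~\ref{lem:transfer} now gives $I(H) \subseteq I(G)$. \qed
\end{proof}

The proof gives two things beyond the one in \cite{Pena}. First, $H$ need not have the same interpretation as $G$. So a LWF CG cannot be improved upon within $M$ by an AMP CG, nor the other way round. Second, only (a) and (b) are required of $M$. Both hold, for instance, for $M = \bigcap_t I(G_t)$ whenever the $G_t$ are subgraphs of $G$ over $V$, interpreted as $G$ is, that together contain all its edges. Such alternative decompositions are mentioned without proof in \cite[Section 3]{Pena}.

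\section{Discussion}\label{sec:disc}

We have obtained the causal justification of LWF and AMP CGs without characterizing Markov equivalence for either class. One identity about a single route (Lemma~\ref{lem:switch}) and one induction (Lemma~\ref{lem:transfer}) take the place of the two equivalence theorems, the completeness theorem, and the comparison of complexes and triplexes. The induction never compares the orientation of an edge in $G$ with its orientation in $H$, which is why it needs no case analysis on the configurations of the graphs.

The absence of semidirected cycles is used only in Lemma~\ref{lem:sep}. It may therefore be worth trying the same count on other classes of graphs whose non-adjacent nodes can always be separated, such as those studied in \cite{MS}.

\end{document}
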